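# Optimal detection of short and long collective anomalies in high-dimensional VAR models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collective anomaly in a vector autoregressive (VAR) model is a stretch of time on which the coefficient matrix leaves its usual value. We determine how strong such a departure must be to be detected. Suppose that at most $s$ coefficients of a $p$-dimensional Gaussian series with known baseline change, by $\Theta$, for $L$ out of $T$ time steps. If $s=p^{o(1)}$ and $L\to\infty$, however slowly, the exact minimax boundary for $L\|\Theta\|_F^2$ is the solution of
$$z=2\log(T/L)+2s\log p+s\min\{2\log p,\ L\log(1+z/(sL))\}.$$
The minimum produces a phase transition between short and long anomalies. We also obtain the non-asymptotic minimax rate for every sparsity and every length, under a growth condition on $T$ when $s>p$. One procedure attains both results without knowing $s$ or $L$, even if the anomalous dynamics are explosive.

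*Keywords:* Collective anomaly; detection boundary; epidemic change; minimax testing; sparsity

## 1 Introduction

Large panels of dependent time series are routinely monitored in economics, neuroscience and engineering. The usual behaviour of the panel is often well understood, and the aim is to find temporary departures from it. These may involve few series and last for far fewer time steps than there are series.

For changes in the mean, the limits of detection are well understood. Liu et al. (2021) and Pilliat et al. (2023) give minimax rates at every sparsity, and Chan and Walther (2015) give exact boundaries for aligned segments. For changes in linear regression, Cho and Li (2025) give bounds that agree up to logarithmic factors.

Less is known for VAR models, where a change feeds back into the regressors. Wang et al. (2019), Safikhani and Shojaie (2022) and Cho et al. (2024) give sufficient conditions for segmenting piecewise stable processes, and Tian and Safikhani (2024) study sequential detection. Enikeeva et al. (2023) prove upper and lower bounds for testing for a change in a low-rank model.

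The closest work is that of Maeng, Eckley and Fearnhead (2021), whose problem we study. Their Theorems 1 and 2 state that a lasso scan has vanishing size and power tending to one if
$$L\|\Theta\|_F^2\gtrsim s^2\log^{1+\xi}(T\vee p),\qquad \xi>0.\tag{1}$$
They require $s$ to be fixed, $L/\log(T\vee p)$ to diverge and both regimes to be stable. They give no lower bound over all tests.

We replace (1) by a condition that is necessary and sufficient, including its constant. It covers growing sparsity, anomalies much shorter than $\log p$ and arbitrary anomalous matrices. In the regime of Maeng et al. we find the exact boundary for each individual baseline. We then give the minimax rate for $1\le s\le p^2$ and $1\le L\le T$. To our knowledge, neither the exact boundary nor the rate was known.

Several ingredients are borrowed. Scale-dependent thresholds and dyadic approximation follow Dümbgen and Spokoiny (2001) and Arias-Castro et al. (2005). We use mixture martingales as in Abbasi-Yadkori et al. (2011), and thresholded chi-squared statistics as in Collier et al. (2017) and Kotekal and Gao (2023). Our last test combines the three-way split of Wasserman and Roeder (2009) with the split likelihood ratio of Wasserman et al. (2020). In regression with one response and independent observations, Ingster et al. (2010) combine variance tests with coefficient tests, and Reeves et al. (2019) obtain a threshold governed by channel capacity. Like these two papers, we prove lower bounds by a conditional second moment method.

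Section 2 defines the procedure, Section 3 states the results and Section 4 discusses their limits. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 Problem setting

We observe $x_0,\dots,x_T\in\mathbb R^p$, $p\ge2$, from
$$x_t=(A+\Theta\,\mathbb 1\{t\in I\})\,x_{t-1}+\varepsilon_t,\qquad \varepsilon_t\overset{\text{i.i.d.}}\sim N(0,\mathrm{Id}).\tag{2}$$
Up to time $0$ the process is stationary with coefficient matrix $A$. As in the main theorems of Maeng et al., the baseline $A$ is known and the noise covariance is the identity.

Under the null hypothesis $I=\emptyset$. Under the alternative, $I\subseteq\{1,\dots,T\}$ is an interval of length $L$ and $\Theta$ has at most $s\le p^2$ nonzero entries. For a significance level $\alpha\in(0,1)$, put
$$B=A+\Theta,\qquad \mathcal S=L\|\Theta\|_F^2,\qquad h=\log\frac{eT}{\alpha L}.$$
We write $\|\cdot\|$ for Euclidean and operator norms. For a matrix $M$, let $\Gamma(M)=\sum_{j\ge0}M^j(M^j)^\top$, and let $M_\Omega$ be $M$ with its entries outside $\Omega$ set to zero.

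### 2.2 A multiscale approach

Let $y_t=x_t-Ax_{t-1}$. On an interval $J=\{t_0+1,\dots,t_0+n\}$, the log-likelihood ratio of a change $\vartheta$ is
$$\mathcal L_J(\vartheta)=\sum_{t\in J}\Big\{\langle\vartheta x_{t-1},y_t\rangle-\tfrac12\|\vartheta x_{t-1}\|^2\Big\}.$$
Let $g$ be the largest power of two dividing both $t_0$ and $n$. The thresholds for $J$ are
$$u=\log\frac{4T}{\alpha g}+2\log\Big(1+\frac ng\Big)+2\log\Big(2+\log_2\frac Tg\Big),\qquad u_\ell=u+\ell+1.\tag{3}$$
Each of the following tests may flag $J$. The first two attain the exact boundary, and the last two handle denser changes.

**Test 1 (a few entries).** For $\Omega\subseteq\{1,\dots,p\}^2$, let $G_\Omega$ be the matrix of the quadratic form $\vartheta\mapsto\sum_{t\in J}\|\vartheta x_{t-1}\|^2$ on matrices supported on $\Omega$. With $\lambda=n/(8\log p)$, set
$$T^{\rm ent}(\Omega)=\max_{\vartheta=\vartheta_\Omega}\Big\{\mathcal L_J(\vartheta)-\frac\lambda2\|\vartheta\|_F^2\Big\}-\frac12\log\det(\mathrm{Id}+G_\Omega/\lambda).$$
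Flag $J$ if $T^{\rm ent}(\Omega)\ge u+2|\Omega|\log p+1$ for some $\Omega$.

**Test 2 (a few rows).** For $R\subseteq\{1,\dots,p\}$, set
$$Q_R=\sum_{i\in R}\sum_{t\in J}(y_{ti}^2-1),\qquad \psi_d(z)=z-d\log(1+z/d).$$
Flag $J$ if some $R$ has $Q_R>0$ and $\psi_{n|R|}(Q_R)\ge2(u+|R|\log p+1)$.

**Test 3 (many rows).** Let $\tau_\ell=2\sqrt{n\ell}+2\ell$ and $W_{i\ell}=\ell\,(Q_{\{i\}}/\tau_\ell-1)_+$, with null mean $\bar W_\ell$. Flag $J$ if $Q_{\{1,\dots,p\}}\ge2\sqrt{npu_0}+2u_0$, or if
$$\sum_{i=1}^p(W_{i\ell}-\bar W_\ell)\ge2\sqrt{pe^{-\ell}u_\ell}+u_\ell$$
for some integer $1\le\ell\le3\log(epT/\alpha)$.

**Test 4 (many entries).** If $n\ge6$, take six consecutive pieces of $J$ of length $m=\lfloor n/6\rfloor$. Call the second, fourth and sixth $J_1,J_2,J_3$, and let $Z_b=m^{-1/2}\sum_{t\in J_b}y_tx_{t-1}^\top$. For $\ell=0,\dots,m$, set
$$\hat\Omega=\{(i,j):|(Z_1)_{ij}|\ge\sqrt\ell\},\qquad H=(Z_2)_{\hat\Omega},\qquad\hat\Theta=\sqrt{u_\ell/m}\;H/\|H\|_F,$$
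with $\hat\Theta=0$ if $H=0$. Flag $J$ if $\mathcal L_{J_3}(\hat\Theta)\ge u_\ell$ for some $\ell$.

> **Algorithm 1.** Input: the data, $A$ and $\alpha$.
>
> **Step 1.** Apply Tests 1–4 to every interval $J\subseteq\{1,\dots,T\}$.
>
> **Step 2.** If any interval is flagged, reject the null hypothesis and output a shortest flagged interval $\hat I$.

## 3 Theoretical results

Our standing assumption concerns the baseline only.

**Assumption 1.** $\Gamma(A)\preceq K\,\mathrm{Id}$ for a constant $K$.

This follows from the bounded spectral density assumed by Maeng et al. It allows $A$ to be dense and places no restriction on $B$. Exact constants are derived in the following regime.

**Assumption 2.** $p\to\infty$, $L\to\infty$ and $\log s/\log p\to0$.

Here $T$ and $\alpha$ may vary arbitrarily. We begin with false detections.

**Theorem 1.** *With or without an anomaly, the probability that Algorithm 1 flags an interval disjoint from $I$ is at most $\alpha$.*

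We say that the anomaly is *found* if some $J\subseteq I$ is flagged. Outside the event in Theorem 1, this implies $\hat I\cap I\ne\emptyset$ and $|\hat I|\le L$.

Let $\rho^*$ be the unique positive fixed point of the concave function
$$f(z)=2h+2s\log p+s\min\Big\{2\log p,\ L\log\Big(1+\frac z{sL}\Big)\Big\}.\tag{4}$$
Equivalently, $\rho^*=\rho_1\wedge\rho_2$, where
$$\rho_1=2h+4s\log p,\qquad\psi_{sL}(\rho_2)=2h+2s\log p.$$

**Theorem 2.** *Let Assumptions 1–2 hold and fix $\epsilon\in(0,1)$.*

*(a) If $\mathcal S\ge(1+\epsilon)\rho^*$, the anomaly is found with probability tending to one, uniformly in $(A,I,\Theta)$.*

*(b) If $A=0$, every level-$\alpha$ test has power at most $\alpha+o(1)$ against some anomaly with $\mathcal S=(1-\epsilon)\rho^*$.*

The three terms of (4) pay for not knowing the interval, the rows and the columns of the change. For changed entries of size $\theta$, the cost of a column is capped by $\frac L2\log(1+\theta^2)$, the capacity of $L$ uses of a Gaussian channel.

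For example, let $h=o(s\log p)$ and $L\sim b\log p$. Then $\rho^*\sim c\,s\log p$, where $c=2+\min\{2,b\log(1+c/b)\}$. The constant rises from $2$ to $4$ as $b$ grows, and equals $4$ from $b\approx1.59$ onwards.

Theorem 2 is minimax over baselines. For longer anomalies, the next result is exact for each baseline.

**Theorem 3.** *Let Assumptions 1–2 hold, let $L/(h+s\log p)\to\infty$ and fix $\epsilon\in(0,1)$. Put $\mathcal S_A=L\operatorname{tr}\{\Theta\Gamma(A)\Theta^\top\}$. For every sequence of baselines:*

*(a) if $\mathcal S_A\ge(1+\epsilon)\rho_1$, the anomaly is found with probability tending to one;*

*(b) every level-$\alpha$ test has power at most $\alpha+o(1)$ against some anomaly with $\mathcal S_A=(1-\epsilon)\rho_1$.*

The regime of Maeng et al. satisfies these conditions. At a fixed level, (1) is therefore replaced by the exact boundary $2\log(T/L)+4s\log p$.

For general $s$ and $L$, put $k=s\wedge p$ and $r=h+k\log(1+ph/k^2)$, and define
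$$\rho_{\rm ent}=h+s\log\Big(1+\frac{p\sqrt h}s\Big),\qquad\rho_{\rm row}=r+\sqrt{kLr},\qquad\rho=\rho_{\rm ent}\wedge\rho_{\rm row}.$$

**Theorem 4.** *Let Assumption 1 hold and let $\beta\in(0,1)$. There are $C_0=C_0(K,\beta)$ and $c_0=c_0(\beta)>0$ such that the following hold for all $T,p,L,s,\alpha$.*

*(a) Suppose that (i) $s\le p$, or (ii) $h\le p^{1/4}$, or (iii) $\Gamma(B)\preceq K\,\mathrm{Id}$. If $\mathcal S\ge C_0\rho$, the anomaly is found with probability at least $1-\beta$. Under (iii), Tests 3 and 4 suffice.*

*(b) If $A=0$, every level-$\alpha$ test has power at most $\alpha+\beta$ against some anomaly with $\mathcal S=c_0\rho$.*

Thus, under (i) or (ii), $\rho$ is the minimax rate over all $s$-sparse changes, stable or not. The term $\rho_{\rm ent}$ is the rate of Pilliat et al. (2023) for a mean change in dimension $p^2$. Short anomalies can be much easier to detect than this analogy suggests. For $s=p^2$, for instance, $\rho\asymp h+\sqrt{p(p\wedge L)h}$. For $s\le p^{1/3}$ we have $\rho\asymp h+s\log p$ at every length, including $L=1$.

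## 4 Discussion

Tests 2–4 run in polynomial time, so the rate $\rho$ is attained efficiently under the stability assumption of Maeng et al. Test 1 searches over supports. Given a fixed bound on $s$, it can be restricted to supports of that size and is then polynomial as well.

Some questions remain open. We have not found the constant for bounded $L$ or polynomial sparsity. Theorem 4(a) omits unstable anomalies when both $s>p$ and $h>p^{1/4}$. Maeng et al. also discuss an estimated baseline and a general noise covariance, and we do not treat these extensions. In particular, Tests 2 and 3 rely on knowing the noise variance.

# Supplementary Material

## Technical proofs

Constants $C,c>0$ may depend on $K$ and on the fixed numbers $\beta,\epsilon,\delta,q$, but not on $C_0$ or $c_0$. We write $X=O_P(Y)$ if $P(|X|>zY)\to0$ as $z\to\infty$, uniformly in all other parameters. We use four standard facts.

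**(F1)** For $z>0$, $P(\chi_d^2-d\ge z)\le e^{-\psi_d(z)/2}$ (Chernoff), and $P(\chi^2_d-d\ge2\sqrt{dz}+2z)\le e^{-z}$ (Laurent and Massart, 2000).

**(F2)** If $W_i\ge0$ are independent and $\sum_iEW_i^j\le j!\,v$ for all $j\ge2$, then $P\{\sum_i(W_i-EW_i)\ge2\sqrt{vz}+z\}\le e^{-z}$ (Boucheron et al., 2013, Theorem 2.10).

**(F3)** A nonzero polynomial $V$ of degree at most two in a standard Gaussian vector satisfies $P\{|V|\le z(EV^2)^{1/2}\}\le C\sqrt z$, with $C$ absolute (Carbery and Wright, 2001).

**(F4)** Let $V=\langle X,Y\rangle$ for centred, jointly Gaussian vectors, and let $\sigma=(\|\operatorname{Cov}X\|\,\|\operatorname{Cov}Y\|)^{1/2}$. Then $\operatorname{Var}V\le2\|\operatorname{Cov}Y\|\,E\|X\|^2$, and $V$ is a combination of independent $\chi_1^2$ variables with coefficients in $[-\sigma,\sigma]$. Hence $\log Ee^V\le EV+\operatorname{Var}V$ if $\sigma\le1/4$, and in general
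$$P(|V-EV|\ge z)\le2\exp\{-c\min(z^2/\operatorname{Var}V,\ z/\sigma)\}.$$

Put $\Gamma_j=\sum_{i=0}^{j-1}B^i(B^i)^\top$ and $v_j=\operatorname{tr}(\Theta\Gamma_j\Theta^\top)$. The sequence $v_j$ is nondecreasing, with $v_1=\|\Theta\|_F^2$.

**Lemma 1.**

*(a) If $\|\Gamma_{j+1}\|\le\gamma$, then $\|B^j\|^2\le\gamma e^{-j/\gamma}$. If $\|\Gamma_\infty\|\le\gamma$, each finite stretch of the stationary process with matrix $B$ has covariance of norm at most $4\gamma^2$. The same holds for $A$ with $\gamma=K$.*

*(b) If $t$ is the $j$th point of $I$, then $\Gamma_j\preceq\operatorname{Cov}(x_{t-1})\preceq K\Gamma_j$.*

*(c) There is $\Delta\succeq0$ with $\Gamma_j\preceq2K\,\mathrm{Id}+\Delta$ and $\operatorname{tr}\Delta\le Cv_j$. This includes $j=\infty$ when $\Gamma_\infty$ is finite.*

*Proof.* (a) For $i\le j$ we have $B\Gamma_iB^\top=\Gamma_{i+1}-\mathrm{Id}\preceq(1-1/\gamma)\Gamma_{i+1}$. Iterating from $\Gamma_1=\mathrm{Id}$ gives the first claim. Iterating with $i=\infty$ gives $\|B^j\Gamma_\infty\|\le\gamma(1-1/\gamma)^{j/2}$, and summing over lags gives the second.

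(b) The covariance is $\Gamma_{j-1}+B^{j-1}\Gamma(A)(B^{j-1})^\top$, and $\mathrm{Id}\preceq\Gamma(A)\preceq K\,\mathrm{Id}$.

(c) Run the recursions with matrices $B$ and $A$ for $j$ steps from zero, using the same innovations. For $j=\infty$, use the stationary solutions. Call the results $x$ and $x^0$. Then
$$x_t-x_t^0=A(x_{t-1}-x^0_{t-1})+\Theta x_{t-1}.\tag{5}$$
By (a), $\sum_i\|A^i\|\le C$, so Minkowski's inequality gives $E\|x_t-x_t^0\|^2\le Cv_j$ at the final time. Take $\Delta=2\operatorname{Cov}(x_t-x^0_t)$. ∎

For $J\subseteq I$ of length $n$, define
$$\mathcal E=\sum_{t\in J}\|\Theta x_{t-1}\|^2,\qquad N=\sum_{t\in J}\langle\Theta x_{t-1},\varepsilon_t\rangle.$$

**Lemma 2.** *For each $q\ge4$, some $J\subseteq I$ has $n\ge(1-2/q)L$ and $u\le h+2\log h+C$. Moreover, for every $J\subseteq I$ and fixed $\delta>0$:*

*(a) $n\|\Theta\|_F^2\le E\mathcal E=O_P(\mathcal E)$, and $P(\mathcal E\le zn\|\Theta\|_F^2)\le(ze^{1-z})^{n/2}$ for $0<z<1$;*

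*(b) $P(|N|>\delta\mathcal E+z)\le2e^{-2\delta z}$, and likewise for the contribution of any single row;*

*(c) if $R$ contains the nonzero rows of $\Theta$, then $Q_R\ge(1-\delta)\mathcal E-O_P(\sqrt{n|R|})$;*

*(d) if $\Omega$ is the support of $\Theta$, then*
$$T^{\rm ent}(\Omega)\ge\Big(\frac12-\delta\Big)\mathcal E-\frac{n\|\Theta\|_F^2}{16\log p}-\frac s2\log(s\log p)-O_P(s).$$

*Proof.* Let $g$ be the largest power of two not exceeding $1\vee(L/q)$. Round the ends of $I$ inwards to multiples of $g$. This loses at most $2(g-1)\le2L/q$ points. Since $g\ge L/(2q)$ and (3) decreases in $g$, the bound on $u$ follows.

(a) The first claim follows from Lemma 1(b) and (F3). Given the past up to time $t-2$, the vector $x_{t-1}$ is Gaussian with covariance $\mathrm{Id}$. For $\eta>0$, the conditional mean of $\exp(-\eta\|\Theta x_{t-1}\|^2)$ is therefore at most
$$\det(\mathrm{Id}+2\eta\Theta^\top\Theta)^{-1/2}\le(1+2\eta\|\Theta\|_F^2)^{-1/2}.$$
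Iterate over $t$ and apply Markov's inequality with $2\eta\|\Theta\|_F^2=1/z-1$.

(b) Apply Markov's inequality to $\exp(\pm2\delta N-2\delta^2\mathcal E)$, which has mean one.

(c) We have $Q_R=\mathcal E+2N+\sum_{i\in R,t\in J}(\varepsilon_{ti}^2-1)$. Apply (b) and Chebyshev's inequality.

(d) Take $\vartheta=\Theta$, for which $\mathcal L_J(\Theta)=\mathcal E/2+N$, and use (b). It remains to bound the determinant. By Lemma 1(b,c), each coordinate of $x_{t-1}$ has variance at most $C(1+E\|\Theta x_{t-1}\|^2)$. With (a), this gives $\operatorname{tr}G_\Omega=O_P\{s(n+\mathcal E)\}$. Hence
$$\log\det(\mathrm{Id}+G_\Omega/\lambda)\le s\log\Big(1+\frac{\operatorname{tr}G_\Omega}{s\lambda}\Big)\le s\log(1+\mathcal E)+s\log\log p+O_P(s).$$
Finally, $s\log(1+\mathcal E)\le s\log s+\delta\mathcal E+Cs$. ∎

For the lower bounds, draw $I$ uniformly from $M=\lfloor T/L\rfloor$ disjoint intervals of length $L$, and independently draw $\Theta$ from a prior. Let $\mathbb Q$ be the joint law of $(I,\Theta)$ and the data. Let $\Lambda_I$ be the average of $\exp\mathcal L_I(\Theta')$ over an independent draw $\Theta'$ from the prior.

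**Lemma 3.** *Suppose that an event $F$ satisfies $\mathbb Q(F^c)\le\eta$ and $E_{\mathbb Q}[\Lambda_I\mathbb 1_F]\le1+\eta e^h$, where $\eta\le1$. Then every level-$\alpha$ test has average power at most $\alpha+4\sqrt\eta$.*

*Proof.* The likelihood ratio of the data against the null law $P_0$ is $\bar\Lambda=M^{-1}\sum_{I'}\Lambda_{I'}$. Terms with $I'\ne I$ have mean one given $(I,\Theta)$, because $y_t=\varepsilon_t$ on $I'$. As $e^h\le6M/\alpha$, we obtain $E_{\mathbb Q}[\bar\Lambda\mathbb 1_F]\le1+6\eta/\alpha$.

Let $\Lambda^F\le\bar\Lambda$ be the $P_0$-density of the data under $\mathbb Q(\cdot\cap F)$. Then $1-\eta\le E_0\Lambda^F\le1$ and $E_0(\Lambda^F)^2\le E_{\mathbb Q}[\bar\Lambda\mathbb 1_F]$, so $\operatorname{Var}_0\Lambda^F\le8\eta/\alpha$. By Cauchy–Schwarz, a level-$\alpha$ test $\phi$ satisfies
$$E_{\mathbb Q}\phi\le\eta+E_0[\phi\Lambda^F]\le\eta+\alpha+\sqrt{8\eta}.\qquad∎$$

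Binomial expansion gives $(1+p^{-c}e^{h/s})^s\le1+e^h\{(1+p^{-c})^s-1\}$. Under Assumption 2, the power is thus at most $\alpha+o(1)$ once
$$\mathbb Q(F)\to1\quad\text{and}\quad E_{\mathbb Q}[\Lambda_I\mathbb 1_F]\le(1+p^{-c}e^{h/s})^s.\tag{6}$$

### Proof of Theorem 1

Let $J\cap I=\emptyset$, so that $y_t=\varepsilon_t$ on $J$. For an interval $J'\subseteq J$, the variable $\exp\mathcal L_{J'}(\vartheta)$ has mean one whenever $\vartheta$ is determined before $J'$ starts. Each test flags $J$ with probability at most $e^{-u}$:

- For Test 1, $\exp T^{\rm ent}(\Omega)$ is the average of $\exp\mathcal L_J(\vartheta)$ over independent $N(0,1/\lambda)$ entries on $\Omega$. Use Markov's inequality and $\sum_\Omega p^{-2|\Omega|}\le e$.
- For Test 2, use (F1) and $\sum_Rp^{-|R|}\le e$.
- For Test 3, (F1) handles the first comparison. Since $\tau_{\ell+z}\le(1+z/\ell)\tau_\ell$, it also gives $P(W_{i\ell}>z)\le e^{-\ell-z}$, so $EW_{i\ell}^j\le j!\,e^{-\ell}$. Use (F2) and $\sum_{\ell\ge0}e^{-u_\ell}\le e^{-u}$.
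- For Test 4, use Markov's inequality and the same sum.

At most $T/g$ intervals share given values of $g$ and $n$. Therefore $\sum_J4e^{-u}\le\alpha(\sum_{j\ge2}j^{-2})^2\le\alpha$. ∎

### Proof of Theorem 2

(a) Take $J$ from Lemma 2 with $q$ large. By Lemma 2(a), with probability tending to one,
$$\mathcal E\ge(1-3/q)\mathcal S\ge(1+\epsilon/2)\rho^*.$$

Suppose $\rho^*=\rho_1$. Since $s\log(s\log p)=o(\rho_1)$, Lemma 2(d) with small $\delta$ gives $T^{\rm ent}(\Omega)\ge(1+\epsilon/4)\rho_1/2$ with probability tending to one. The threshold of Test 1 is at most $(1+o(1))\rho_1/2$, so $J$ is flagged.

Suppose $\rho^*=\rho_2$. Since $\psi_d(z)\le z^2/(2d)$, we have $\rho_2/\sqrt{sL}\to\infty$. Choose $R$ of size $s$ containing the nonzero rows. Lemma 2(c) gives $Q_R\ge(1+\epsilon/4)\rho_2$ with probability tending to one. The function $\psi_d$ is convex, vanishes at zero and decreases in $d$. Hence
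$$\psi_{sn}(Q_R)\ge(1+\epsilon/4)(2h+2s\log p),$$
and Test 2 flags $J$.

(b) Put $\kappa=h/s+\log p$ and $w=L\theta^2=(1-\epsilon)\rho^*/s$, so that $w\asymp\kappa$. Concavity gives $f(sw)\ge sw+\epsilon f(0)$, that is,
$$\frac w2\le\frac hs+\log p+\min\Big\{\log p,\ \frac L2\log(1+\theta^2)\Big\}-\epsilon\kappa.\tag{7}$$
Take disjoint sets of coordinates $R_1,\dots,R_s,R_1',\dots,R_s'$, each of size $b=\lfloor p/(2s)\rfloor=p^{1-o(1)}$. Write $X_j=(x_{t-1,j})_{t\in I}$, $Y_i=(y_{ti})_{t\in I}$ and
$$\Lambda_{ij}=\exp\{\theta\langle X_j,Y_i\rangle-\theta^2\|X_j\|^2/2\}.$$
By passing to subsequences, it suffices to treat two cases.

*Case $L\ge c\log p$.* Independently for each $\nu\le s$, place one entry $\theta$ at a uniform position $(i_\nu,j_\nu)\in R_\nu\times R'_\nu$. Then
$$\Lambda_I=\prod_{\nu}b^{-2}\sum_{(i,j)\in R_\nu\times R'_\nu}\Lambda_{ij}.$$
Condition on $(I,\Theta)$ and on all $X_{j_\nu}$ and $Y_{i_\nu}$. As $A=0$, the other vectors in this product are independent and standard Gaussian. A term with $i\ne i_\nu$ has conditional mean one. A term with $i=i_\nu$ and $j\ne j_\nu$ has conditional mean
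$$U_\nu=(1+\theta^2)^{-L/2}\exp\Big\{\frac{\theta^2\|Y_{i_\nu}\|^2}{2(1+\theta^2)}\Big\}.$$
The conditional mean of $\Lambda_I$ is therefore at most
$$\prod_\nu\big(1+U_\nu/b+\Lambda_{i_\nu j_\nu}/b^2\big).\tag{8}$$

Both $\|X_{j_\nu}\|^2$ and $\|Y_{i_\nu}\|^2/(1+\theta^2)$ are $\chi^2_L$. Since $\log s=o(L)$, they equal $(1+o_P(1))L$ uniformly in $\nu$. Also,
$$\log\Lambda_{i_\nu j_\nu}=\theta^2\|X_{j_\nu}\|^2/2+\theta\|X_{j_\nu}\|\zeta_\nu$$
with $\zeta_\nu$ standard Gaussian, and $\max_\nu|\zeta_\nu|=o_P(\sqrt\kappa)$. So there is an event $F$, determined by the conditioning variables and of probability tending to one, on which
$$\log\Lambda_{i_\nu j_\nu}\le\frac w2+o(\kappa),\qquad\log U_\nu\le\frac w2-\frac L2\log(1+\theta^2)+o(\kappa)$$
for all $\nu$. By (7), each factor of (8) is then at most $1+2p^{-\epsilon/2}e^{h/s}$. This proves (6).

*Case $L=o(\log p)$.* Draw the rows $i_\nu$ as before, but put all entries in one fixed column $j\in R_1'$. The bound (8) becomes $\prod_\nu(1+\Lambda_{i_\nu j}/b)$. Since $L\to\infty$, we again have $\max_\nu\log\Lambda_{i_\nu j}\le w/2+o_P(\kappa)$. Now $\theta\to\infty$, so $L\log(1+\theta^2)=o(\kappa)$, and (7) gives (6). ∎

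### Proof of Theorem 3

Let $x^0$ be the anomaly-free path with the same innovations as $x$. It agrees with $x$ before $I$ and satisfies (5) on $I$. Stack $X=(x_{t-1})_{t\in I}$, and define $X^0$ likewise. Young's convolution inequality gives
$$\|X-X^0\|^2\le C\sum_{t\in I}\|\Theta x_{t-1}\|^2.\tag{9}$$

(a) If $\mathcal S\ge2\rho_1$, apply Theorem 2(a). Otherwise $\|\Theta\|\to0$. Take $J$ as in that proof. Let $\mathcal E^0_J$ and $\mathcal E_I^0$ be the sums of $\|\Theta x^0_{t-1}\|^2$ over $J$ and $I$.

By (9) and the triangle inequality, first on $I$ and then on $J$,
$$\sqrt{\mathcal E}\ge\sqrt{\mathcal E_J^0}-o(1)\sqrt{\mathcal E^0_I}.$$
The variables $\mathcal E_J^0$ and $\mathcal E_I^0$ have means $(n/L)\mathcal S_A$ and $\mathcal S_A$. By (F4) and Lemma 1(a), their variances are $o(\mathcal S_A)$. Hence $\mathcal E\ge(1-3/q)\mathcal S_A$ with probability tending to one. Since $\mathcal S\le\mathcal S_A$, Test 1 flags $J$ as before.

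(b) Put $w=L\theta^2=(1-\epsilon)\rho_1/s$, so that $\theta\to0$, and let $\delta=\epsilon/16$. Draw positions as in the first case of Theorem 2(b). Give position $(i,j)$ the value $\theta/\Gamma(A)_{jj}^{1/2}$. Then $\mathcal S_A=sw$ and $\|\Theta\|\le\theta$. Divide each $X_j$ by $\Gamma(A)_{jj}^{1/2}$, so that again $\exp\mathcal L_I(\Theta)=\prod_\nu\Lambda_{i_\nu j_\nu}$.

Under any change of operator norm at most $2\theta$, (5) gives $X=X^0+\mathcal RX$ for a matrix $\mathcal R$ with $\|\mathcal R\|\le C\theta$. Consequently
$$\|\operatorname{Cov}X-\operatorname{Cov}X^0\|\le C\theta.\tag{10}$$
Let $F$ be the event that $\log\Lambda_{i_\nu j_\nu}\le(1+\delta)w/2$ for all $\nu$. By (10), (F4), Lemma 2(b) and a union bound,
$$\mathbb Q(F^c)\le Cs(e^{-cL}+e^{-cw})\to0.$$

Fix two draws $\Theta,\Theta'$. Among the indices $\nu$ with $i_\nu=i_\nu'$, let $D_1$ contain those for which coordinates $j_\nu$ and $j'_\nu$ have baseline correlation exceeding $\delta$ in absolute value. Let $D_2$ contain the rest. Obtain $\Theta''$ from $\Theta$ by deleting the entries indexed by $D_1$. On $F$,
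$$\mathcal L_I(\Theta)+\mathcal L_I(\Theta')\le|D_1|(1+\delta)w/2+\mathcal L_I(\Theta''+\Theta')+V,$$
where $V=\theta^2\sum_{\nu\in D_2}\langle X_{j_\nu},X_{j'_\nu}\rangle$. Under the law with change $\Theta''+\Theta'$, (10) and (F4) give
$$\log Ee^V\le|D_2|w(\delta+C\theta)\le2\delta w|D_2|.$$

Each row of $\Gamma(A)$ has norm at most $K$, and its diagonal entries are at least one. So, independently over $\nu$, we have $P(\nu\in D_1)\le K^2/(\delta b)^2$ and $P(\nu\in D_2)\le1/b$. Averaging over both draws,
$$E_{\mathbb Q}[\Lambda_I\mathbb 1_F]\le\Big\{1+\frac{e^{2\delta w}}b+\frac{K^2e^{(1+\delta)w/2}}{\delta^2b^2}\Big\}^s.$$
Finally, $2\delta w\le h/s+\frac12\log p$ and $(1+\delta)w/2\le h/s+(2-\epsilon)\log p$. This gives (6). ∎

### Proof of Theorem 4(a)

Take $J$ from Lemma 2 with $q=4$, so that $n\ge L/2$ and $u\le Ch$. We use a bounded number of probability estimates, each allowed to fail with probability a small fraction of $\beta$. The constant $C_0$ is chosen last.

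**Step 1: the rate $\rho_{\rm row}$.** By Lemma 2(a,c), the first comparison in Test 3 flags $J$ if
$$E\mathcal E\ge C(\sqrt{pLh}+h).\tag{11}$$
If $r<k$, then $ph/k^2<e-1$, so $kr\ge ph/2$. Thus $\mathcal S\ge C\rho_{\rm row}$ implies (11).

If $r\ge k$, take $\ell=\lceil r/k\rceil$, which lies in the range of Test 3. Then $pe^{-\ell}\le k^2/h$ and $u_\ell\le C\ell(h\wedge k)$, so the threshold is at most $Ck\ell$. Let $R$ have size $k$ and contain the nonzero rows. The other rows of $y$ are pure noise, so
$$\sum_i(W_{i\ell}-\bar W_\ell)\ge\ell(Q_R/\tau_\ell-k)-k-O_P(\sqrt{pe^{-\ell}}).$$
Hence $J$ is flagged if $Q_R\ge Ck\tau_\ell$. Since $\sqrt{nk}\le k\tau_\ell\le C\rho_{\rm row}$, Lemma 2(a,c) shows that $\mathcal S\ge C\rho_{\rm row}$ suffices.

**Step 2: short anomalies.** Put $z=p\sqrt h/k\ge1$. Then $\rho_{\rm ent}\ge h+k\log(1+z)$ and $r=h+k\log(1+z^2/p)\le2\rho_{\rm ent}$. If $z\ge p^{1/4}$, then $k\log p\le4\rho_{\rm ent}$. Otherwise $h\le kz^2/p$ gives $r\le2k/\sqrt p$, while $\rho_{\rm ent}\ge k\log2$. In both cases $kr\log p\le8\rho_{\rm ent}^2$, so
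$$\rho_{\rm row}\le\big(2+\sqrt{8L/\log p}\big)\rho_{\rm ent}.$$
By Step 1, we may now assume that $\rho=\rho_{\rm ent}$ and $L\ge C_1\log p$, for a large constant $C_1$. In particular $m\ge L/24$. Write $a=p\sqrt h/s$.

**Step 3: reduction to a stable anomaly.** Skip this step under (iii), and otherwise assume (i) or (ii). By Lemma 2(a,d), Test 1 flags $J$ if $\mathcal S\ge C(h+s\log p)$. This settles the cases where $a>p^{1/40}$ or $p$ is below any fixed constant.

So let $p$ be large and $a\le p^{1/40}$. Under (i) we have $\sqrt h\le a$, so $h\le p^{1/4}$ in either case. Using $r\le2\sqrt{ph}$ and $kr\le2ph$, we get
$$\tfrac12p^{39/40}\sqrt h\le\frac{sa}{1+a}\le\rho\le\rho_{\rm row}\le4\sqrt{pLh}.\tag{12}$$
Hence $L\ge p^{19/20}/64$. We may assume that (11) fails. Lemma 1(b) then gives
$$v_{m+1}\le E\mathcal E/m\le C\sqrt{ph/L}\le Cp^{3/20}.$$
By Lemma 1(c), $\|\Gamma_{m+1}\|\le Cp^{3/20}$. By Lemma 1(a), $\|B^m\|^2\le1/p$ for large $p$. So $\Gamma_\infty$ is finite and equals $\Gamma_m+B^m\Gamma_\infty(B^m)^\top$. It follows that $\|\Gamma_\infty\|\le2\|\Gamma_m\|$ and $v_\infty\le2v_m$.

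Write $\Gamma=\Gamma_\infty$. Two cases remain, and we define $\gamma$ and $D$ in each:

- **Case A:** $\|\Gamma\|\le\gamma=K$, with $D=0$.
- **Case B:** $\|\Gamma\|\vee v_\infty\le\gamma=Cp^{3/20}$ and (12) holds, with $D=p\gamma^6$.

**Step 4: decoupling the blocks of Test 4.** Each $J_b$ follows a gap of length $m$. Given the state $x$ before the gap, the state after it has law $N(B^mx,\Gamma_m)$. The stationary law is the mixture of these laws over $x\sim N(0,\Gamma)$.

We have $\Gamma_m\succeq\mathrm{Id}$ and $E\|x\|^2\le Kp\gamma$. Pinsker's inequality and Lemma 1(a) therefore let us replace the blocks by three independent stationary stretches, at total variation cost $C\sqrt p\,\gamma e^{-m/(2\gamma)}$. This is small in both cases.

Now $Z_b=\mu+\xi_b$, where $\mu=\sqrt m\,\Theta\Gamma$ and the $\xi_b$ are independent copies of
$$\xi=m^{-1/2}\sum_t\varepsilon_tx_{t-1}^\top+m^{-1/2}\sum_t\Theta(x_{t-1}x_{t-1}^\top-\Gamma).\tag{13}$$
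By (F4), Lemma 1(a) and $\|\operatorname{Cov}y_t\|\le C\gamma$, every fixed matrix $\Psi$ satisfies
$$\operatorname{Var}\langle\xi,\Psi\rangle\le C\gamma^3\|\Psi\|_F^2.\tag{14}$$

In Case A put $\xi^0=\xi$. In Case B put $\xi^0=m^{-1/2}\sum_t\varepsilon_t(x_{t-1}^0)^\top$, with $x^0$ the stationary baseline process from the proof of Lemma 1(c). In both cases (F4) gives, for some $c_1=c_1(K)>0$ and all $0\le\ell\le m$,
$$E(\xi_{ij}^0)^2\le C,\qquad P(|\xi^0_{ij}|\ge\sqrt\ell/3)\le2e^{-4c_1\ell},\qquad E\|\xi-\xi^0\|_F^2\le CD.\tag{15}$$
For the last bound in Case B, the two sums in (13) contribute at most $Cpv_\infty$ and $Cp\gamma^2v_\infty$.

Choose $\ell=0$ if $a\le1$, and $\ell=\lceil c_1^{-1}\log\{1+(a\wedge p)\}\rceil$ otherwise. Then $\ell\le m$ if $C_1$ is large. We claim that
$$s\ell+\sqrt{u_\ell}\,pe^{-2c_1\ell}+\gamma^3u_\ell+\sqrt{u_\ell D}\le C\rho.\tag{16}$$
The first term, and hence $u_\ell$, is at most $C\rho$ by the choice of $\ell$. The second is at most $Cp\sqrt h\,e^{-c_1\ell}$. This is at most $Csa\le C\rho$ if $a\le1$, and at most $C(s\vee\sqrt h)\le C\rho$ otherwise. This proves (16) in Case A. In Case B, the last two terms are at most $Cp^{19/20}\sqrt{h\log p}$, and (12) applies.

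**Step 5: the power of Test 4.** We treat the blocks in turn.

*First block.* Let $\Omega$ be the support of $\Theta$. Since $\Gamma\succeq\mathrm{Id}$, we have $\langle\mu,\Theta\rangle\ge\sqrt m\|\Theta\|_F^2$, so $\|\mu_\Omega\|_F^2\ge\mathcal S/24$. Entries of $\Omega$ with $\mu_{ij}^2\ge\mathcal S/(48s)$ carry at least half of $\|\mu_\Omega\|_F^2$. By (F3), each is missed by $\hat\Omega$ with probability at most $C(s\ell/\mathcal S)^{1/4}$. For large $C_0$, Markov's inequality gives, outside an event of small probability,
$$\omega^2:=\|\mu_{\hat\Omega}\|_F^2\ge\mathcal S/96.\tag{17}$$
If $\ell\ge1$, then at each selected entry one of $\mu$, $\xi^0_1$ and $\xi_1-\xi_1^0$ has modulus at least $\sqrt\ell/3$. So (15) gives $|\hat\Omega|=O_P(p^2e^{-4c_1\ell}+\omega^2+D)$. This bound is trivial for $\ell=0$.

*Second block.* Conditionally on the first block, (14) and (15) give
$$\langle H,\mu\rangle=\omega^2+O_P(\gamma^{3/2}\omega),\qquad\|H\|_F=O_P(\Xi),$$
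where $\Xi=pe^{-2c_1\ell}+\gamma^{3/2}\omega+\sqrt D$.

*Third block.* Let $V=m^{-1}\sum_{t\in J_3}\|Hx_{t-1}\|^2$, whose conditional mean is $\operatorname{tr}(H\Gamma H^\top)$. We claim that
$$|\langle H,\xi_3\rangle|+V/\|H\|_F=O_P(\Xi).\tag{18}$$
In Case A this follows from (14) and $\|\Gamma\|\le K$. In Case B, take $\Delta$ from Lemma 1(c) and set
$$W=\operatorname{tr}(H\Delta H^\top)+\operatorname{tr}(H^\top\Theta\Gamma\Theta^\top H).$$
Both $\Delta$ and $\Theta\Gamma\Theta^\top$ have trace at most $C\gamma$, so $W\le C\gamma\|H\|_F^2$. For a fixed unit vector $v$, (14) bounds the means of $\|Hv\|^2$ and $\|H^\top v\|^2$, given the first block, by $2\omega^2+Cp\gamma^3$. Diagonalising the two matrices gives $W=O_P(\gamma\omega^2+p\gamma^4)$, so $\gamma\sqrt W=O_P(\Xi)$.

By (13) and (F4),
$$\operatorname{Var}(\langle H,\xi_3\rangle\mid H)\le C(\|H\|_F^2+\gamma^2W).$$
Also $E(V\mid H)\le2K\|H\|_F^2+W$, so $V/\|H\|_F=O_P(\|H\|_F+\sqrt{\gamma W})$. This proves (18).

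By its definition, Test 4 flags $J$ if $H\ne0$ and
$$\langle H,Z_3\rangle\ge\sqrt{u_\ell}\,\big\{\|H\|_F+V/(2\|H\|_F)\big\}.$$
The left side is $\omega^2+O_P(\Xi)$ and the right side is $O_P(\sqrt{u_\ell}\,\Xi)$. By (16), $\sqrt{u_\ell}\,\Xi\le C(\rho+\omega\sqrt\rho)$. By (17), this is an arbitrarily small fraction of $\omega^2$ when $C_0$ is large. ∎

### Proof of Theorem 4(b)

Put
$$p'=\lfloor p/2\rfloor,\quad k'=s\wedge p',\quad d=\lfloor s/k'\rfloor\wedge p',\quad b_1=\lfloor p'/k'\rfloor,\quad b_2=\lfloor p'/d\rfloor.$$
Then $k/3\le k'\le k$, $s/9\le k'd\le s$ and $b_1b_2\ge p^2/(36s)$. Moreover $d=1$ or $b_1=1$.

Form $k'$ disjoint groups of $b_1$ rows among the first $p'$ coordinates. Independently in each group, choose a uniform row and fill it with a random vector $\vartheta$, specified below. This vector is supported on the last $p'$ coordinates and satisfies $L\|\vartheta\|^2=w:=c_0\rho/k'$.

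As $A=0$, the last $p'$ coordinates of $x$ are pure noise. Given these and $I$, the mean of $\Lambda_I$ under $\mathbb Q$ is $(1+\chi/b_1)^{k'}$, where
$$\chi=E_{\vartheta,\vartheta'}e^V-1\ge0,\qquad V=\sum_{t\in I}\langle\vartheta,x_{t-1}\rangle\langle\vartheta',x_{t-1}\rangle,$$
and $\vartheta'$ is an independent copy of $\vartheta$.

Let $\eta=\beta^2/16$, $\chi^*=b_1(e^{h/k'}-1)$ and $F=\{\chi\le\eta\chi^*\}$. By convexity, $(1+\chi/b_1)^{k'}\le1+\eta e^h$ on $F$. By Lemma 3, it suffices to show $\mathbb Q(F^c)\le\eta$. We have
$$\log(1+\chi^*)\ge\max\{h/k,\ \tfrac16\log(1+ph/k^2)\}\ge r/(7k),$$
and therefore
$$e^{zr/(7k)}\le1+z\chi^*\qquad(0\le z\le1).\tag{19}$$

*Case $r\ge kL$.* Here $w\le6c_0r/k$. Let $\vartheta$ be deterministic with one nonzero entry. Then $V=w\chi_L^2/L\le w/\eta$ with probability at least $1-\eta$. On this event, (19) gives $\chi\le(42c_0/\eta)\chi^*\le\eta\chi^*$ for small $c_0$.

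*Case $r<kL$.* Here $w\le6c_0\sqrt{Lr/k}\le L/4$ for small $c_0$. Form $d$ disjoint groups of $b_2$ columns. Independently in each group, give $\vartheta$ one entry $\pm\sqrt{w/(dL)}$, with uniform position and sign. By (F4) and $e^{x+y}\le(e^{2x}+e^{2y})/2$,
$$1+E\chi\le E\exp\Big(L\langle\vartheta,\vartheta'\rangle+\frac{2w^2}L\Big)\le\frac12e^{4w^2/L}+\frac12\Big\{1+\frac{\cosh(2w/d)-1}{b_2}\Big\}^d.\tag{20}$$
By (19), $e^{4w^2/L}\le1+Cc_0\chi^*$.

For the other term, let $z=\max\{h/s,\log(1+p\sqrt h/s)\}$. Since $\rho\le\rho_{\rm ent}$, we have $2w/d\le36c_0z$. The inequalities $\cosh x\le e^x$ and $\cosh\log(1+x)\le1+x^2/2$, for $x\ge0$, give $\cosh z-1\le(p^2/s)(e^{h/s}-1)$. By convexity,
$$\frac{\cosh(2w/d)-1}{b_2}\le Cc_0\,b_1\big(e^{h/(k'd)}-1\big).$$
Because $d=1$ or $b_1=1$, we have $\{1+b_1(e^{h/(k'd)}-1)\}^d=1+\chi^*$. Convexity then bounds the $d$th power in (20) by $1+Cc_0\chi^*$.

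Hence $E\chi\le Cc_0\chi^*$, and Markov's inequality gives $\mathbb Q(F^c)\le Cc_0/\eta\le\eta$ for small $c_0$. ∎
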